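# An Ω(log²Δ/Δ)-Approximation for Dissimilarity Constrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversified top-$k$ search asks for at most $k$ pairwise dissimilar nodes, out of $n$, that maximize a submodular score. Meng and Shen stated the approximation ratio $1/\rho$ for this problem, where $\rho\le\Delta$ and $\Delta$ is the maximum degree of the graph of pairs that are too similar. For every fixed $\varepsilon\in(0,1)$, we give a randomized algorithm with expected ratio $\Omega_\varepsilon(\log^2\Delta/\Delta)$ for every nonnegative submodular score, monotone or not. For large constant $\Delta$, this is optimal up to a constant factor unless NP ⊆ BPP. The algorithm uses no semidefinite programming. Given adjacency lists, and with unit-cost oracle calls and real arithmetic, its expected running time is $O_\varepsilon(n\Delta^{\varepsilon-1}\log 2k+k\Delta+k^2\Delta^\varepsilon)$. Both bounds extend to any $p$-system constraint of rank at most $k$ with $p\le\Delta^{1-\varepsilon}$. We also show that, in polynomial time, the spectral radius $\lambda$ can replace $\Delta$ at the cost of a factor $O(\log\log\lambda)$ in the ratio.

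## I. Introduction

The nodes most similar to a query in a network tend to be similar to each other. Search and recommendation systems therefore diversify their results. Meng and Shen [1] modeled this task for attributed networks. Their objective combines relevance with attribute coverage, and every two returned nodes must be sufficiently dissimilar. The objective is submodular, and the feasible results are independent sets in a *dissimilarity-based graph*. Their main theorem states a ratio $1/\rho$ for a greedy algorithm, where $\rho$ is at most the maximum degree $\Delta$ of this graph.

To our knowledge, all published guarantees in terms of $\Delta$ for submodular objectives have order $1/\Delta$ [2]–[4]. More is known for linear objectives without a size bound. Semidefinite programming gives $\Omega(\log\Delta/(\Delta\log\log\Delta))$ in polynomial time [5], [6]. For unit weights, Bansal, Gupta and Guruganesh [8] reach $\log^2\Delta/\Delta$ up to powers of $\log\log\Delta$, in time $2^{O(\Delta)}\mathrm{poly}(n)$. The known hardness bound is $O(\log^2\Delta/\Delta)$ [9], [10].

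In this paper we match that bound for the full submodular problem. A greedy scan of a random sample produces a weighted pool of at most $k$ nodes. Simulated annealing then extracts an independent set from the pool. The central fact is that an annealing run that performs badly yields, in expectation, a direction pointing towards the unknown optimum. Gradient steps in these directions make some run succeed.

Our contributions, for fixed $\varepsilon\in(0,1)$, are as follows.

1. We obtain the expected ratio $\Omega_\varepsilon(\log^2\Delta/\Delta)$ for nonnegative submodular objectives, under a size bound or a $p$-system with $p\le\Delta^{1-\varepsilon}$ (Theorem 2). Given the graph and unit-cost oracles, the running time can be sublinear in $n$.
2. We obtain the expected ratio $\Omega_\varepsilon(\log^2\lambda/(\lambda\log\log\lambda))$ in polynomial time when the spectral radius is at most $\lambda$ and $p\le\lambda^{1-\varepsilon}$ (Theorem 3). The spectral radius is at most $\Delta$ and can be as small as $\sqrt\Delta$.

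The results are asymptotic. The hidden constants are very large, and we report no experiments.

## II. Problem Formulation

### A. Preliminaries

Let $G=(V,E)$ have $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. We write $N(v)$ for the neighborhood of $v$, $\deg_S(v)=|N(v)\cap S|$, and $e(S)$ for the number of edges inside $S$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$. For node weights $c$, let $c(S)=\sum_{v\in S}c_v$.

The marginal gain of $f:2^V\to\mathbb R_{\ge0}$ is $f_v(S)=f(S+v)-f(S)$. The function is *submodular* if $f_v(S)\ge f_v(S')$ whenever $S\subseteq S'$ and $v\notin S'$. The Lovász extension of such a function is convex [11]. Hence every random set $Z$ satisfies
$$\mathbb E f(Z)\ \ge\ \int_0^1 f\big(\{v:\Pr[v\in Z]>t\}\big)\,dt. \tag{1}$$

A downward closed family $\mathcal I\subseteq2^V$ is a *$p$-system* if, within every subset of $V$, the sizes of any two maximal members of $\mathcal I$ differ by a factor of at most $p$. An intersection of $p$ matroids is an example. We assume that all singletons belong to $\mathcal I$.

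The graph is given by adjacency lists, and $f$ and $\mathcal I$ by oracles. An oracle call, a real arithmetic operation (including exp, log and rounding), and a random draw each cost one unit of time.

### B. Problem Definition

**Problem 1 (Dissimilarity Constrained Submodular Maximization).** We are given $G$, $\Delta$, $k$, a nonnegative submodular function $f$, and a $p$-system $\mathcal I$ whose members have size at most $k$. A set is *feasible* if it belongs to $\mathcal I$ and is independent in $G$. The goal is to find a feasible set maximizing $f$. We call the optimal value OPT.

### C. Connection to Diversified Search

In the $r$-DACD problem of [1], two nodes are adjacent when their dissimilarity is below $r$. The function $f$ is a nonnegative combination of total relevance and attribute coverage, so it is monotone. The size bound $|S|\le k$ is a $1$-system.

The formulation in [1] asks for exactly $k$ nodes. In general it is NP-hard to decide whether such an independent set exists. If $n\ge k(\Delta+1)$, however, any smaller independent set extends greedily to size $k$ in time $O(k\Delta)$, and a monotone objective does not decrease. Our guarantees then hold for exactly $k$ nodes.

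The guarantee in [1, Theorem 4] can fail when the size bound is active. Take $k=1$, a triangle of nodes of value $1$, and an isolated node of tiny value. The algorithm of [1] returns the isolated node with $\rho=1$. The order $1/\Delta$ is nevertheless attained by the ordinary greedy algorithm [2]. We do not use that theorem.

Taking $f(S)=|S|$ and $k=n$ shows that the following known limit applies to Problem 1.

**Theorem 1 (Bhangale and Khot [10]).** *There is a constant $C$ such that, for every sufficiently large constant $\Delta$, no randomized polynomial-time algorithm approximates maximum independent set in graphs of maximum degree $\Delta$ with ratio $C\ln^2\Delta/\Delta$, unless NP ⊆ BPP.*

## III. Algorithms

Throughout, $d\ge6400$ is an integer and $\ell=\ln d$. A graph is *$d$-sparse* if its maximum degree is at most $2d^2$ and $e(X)\le d|X|$ for every node set $X$.

### A. The Annealing Algorithm

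A *scale* is a power of two $T$ with $2\le T<2\ell^2$. For a scale $T$, define
$$a=\frac{\ell}{12T},\qquad \omega_T=\max\{a^{1/2},a^{-1/2}\},\qquad s=\frac{\ell a\,\omega_T}{8d},\qquad \beta_0=-\ln(1-e^{-a}).$$
These parameters satisfy
$$\frac1{40d}\le s\le d^{-1/2},\qquad \beta_0sd\le\frac\ell8,\qquad T\le d,\qquad \frac1{e^\beta-1}\le d\ \text{ for }\beta\ge\beta_0. \tag{2}$$
The bounds on $s$ follow from $1/(24\ell)<a\le\ell/24$. The second claim follows from
$$\beta_0\le\min\Big\{\frac1{e^a-1},\ \ln\Big(1+\frac1a\Big)\Big\}\le\min\{a^{-3/2},a^{-1/2}\}=\frac1{a\,\omega_T}.$$
The last follows from $e^\beta-1\ge1-e^{-\beta_0}=e^{-a}$.

Let $X$ be a nonempty node set in a $d$-sparse graph. In this subsection, all sums and neighborhoods are taken inside $X$. For $S\subseteq X$ with indicator vector $\sigma$, put
$$\pi_\beta(S)=(1-e^{-\beta})^{3T|S|}\,e^{-\beta e(S)},$$
$$h_v(S)=\frac{\pi_\beta(S+v)}{\pi_\beta(S-v)}=(1-e^{-\beta})^{3T}e^{-\beta\deg_S(v)}\le1,$$
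$$\gamma_v(S,\beta)=\sigma_v\Big(\frac{T^2}{e^\beta-1}-T\deg_S(v)\Big).$$
By (2), $|\gamma_v|\le2d^3$ for $\beta\ge\beta_0$.

**Algorithm 1: Anneal**

*Input:* a set $X$ and a scale $T$. *Output:* an independent set $I$ and a vector $\gamma$.

1. Set $m=d^{13}|X|^2$, $\eta=2\ell/m$ and $\beta_i=\beta_0+i\eta$. Draw $j$ uniformly from $\{1,\dots,m\}$.
2. Put each node of $X$ in $S_0$ independently with probability $s$.
3. For $i=1,\dots,m$, draw $v\in X$ uniformly and evaluate $h_v(S_{i-1})$ at $\beta_i$. Set $S_i=S_{i-1}+v$ with probability $h_v/(1+h_v)$, and $S_i=S_{i-1}-v$ otherwise.
4. Obtain $I$ from $S_m$ by deleting one endpoint of every edge inside $S_m$.
5. Return $I$ and $\gamma=\gamma(S_{j-1},\beta_j)$.

The chain need not mix. We only measure how far each node is from its conditional equilibrium, following the idea of local stationarity [12]. For a random set $S\subseteq X$ and a fixed $\beta$, let
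$$\xi_v=\sigma_v-(1-\sigma_v)h_v,\qquad \delta_v=\mathbb E[\xi_v\mid S-v],\qquad \mathcal E=\sum_v\mathbb E\,\delta_v^2 .$$
We have $|\xi_v|\le1$, and $\delta_v=0$ if the law of $S$ is proportional to $\pi_\beta$. For $y\in\mathbb R^X$, define
$$\Lambda(y)=\sum_v\sigma_v\Big(\frac{1+T^2y_v}{e^\beta-1}+\deg_S(v)\Big(\frac12-Ty_v\Big)\Big).$$
This is an affine function of $y$ with gradient $\gamma(S,\beta)$.

**Lemma 1.** *Let $o$ be the indicator vector of a fixed independent set. For every $\beta\ge\beta_0$ and every random set $S\subseteq X$,*
$$\mathbb E\Lambda(o)\ge-2d^{12}|X|\,\mathcal E-d^{-2}.$$

*Proof.* Put
$$g_v=To_v-1,\qquad \varphi=\sum_vg_v\xi_v,\qquad \nabla_v\varphi=\varphi(S+v)-\varphi(S-v),\qquad Y=\sum_v\mathbb E|\delta_v|.$$
We bound the expectation of $\Gamma=\sum_vg_v\sigma_v\nabla_v\varphi$ from both sides.

Adding $v$ raises $\xi_v$ by $1+h_v$. For $u\in N(v)$, it raises $\xi_u$ by $(1-\sigma_u)(e^\beta-1)h_u(S+v)\in[0,1]$. No other $\xi_u$ changes. Thus $|\nabla_v\varphi|\le T(2d^2+2)$. Since $(1-\sigma_u)h_u=\sigma_u-\xi_u$, we also get
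$$\Gamma=\sum_vg_v^2\sigma_v(1+h_v)+(e^\beta-1)\sum_v\sum_{u\in N(v)}g_ug_v\,\sigma_v(\sigma_u-\xi_u).$$
We have $g_v^2\le1+T^2o_v$. On an edge $uv$ we have $o_uo_v=0$, so $g_ug_v=1-To_u-To_v$. Moreover, $\mathbb E[\sigma_v\xi_u]=\mathbb E[\sigma_v\delta_u]$ for $u\ne v$. Therefore
$$\mathbb E\Gamma\le(e^\beta-1)\big(2\,\mathbb E\Lambda(o)+2d^2T^2Y\big). \tag{3}$$

For the lower bound, use $\varphi(S)=\varphi(S-v)+\sigma_v\nabla_v\varphi$ and $\xi_v\sigma_v=\sigma_v$ to write
$$\varphi^2=\Gamma+\sum_vg_v\xi_v\,\varphi(S-v).$$
Conditioning on $S-v$ gives
$$\mathbb E[\xi_v\varphi(S-v)]=\mathbb E[\delta_v\varphi(S-v)]=\mathbb E[\delta_v\varphi]-\mathbb E[\delta_v\sigma_v\nabla_v\varphi].$$
Let $\psi=\sum_vg_v\delta_v$. Then $\varphi^2-\varphi\psi\ge-\psi^2/4$, and $\mathbb E\psi^2\le T^2|X|\mathcal E$ by Cauchy–Schwarz. Hence
$$\mathbb E\Gamma=\mathbb E[\varphi^2-\varphi\psi]+\sum_vg_v\mathbb E[\delta_v\sigma_v\nabla_v\varphi]\ \ge\ -\tfrac14T^2|X|\mathcal E-T^2(2d^2+2)Y. \tag{4}$$

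Combining (2), (3) and (4) yields $\mathbb E\Lambda(o)\ge-d^3|X|\mathcal E-2d^5Y$. Finally,
$$2d^5Y\le2d^5\sqrt{|X|\mathcal E}\le d^{12}|X|\mathcal E+d^{-2}.\qquad∎$$

**Lemma 2.** *Let $o$ be the indicator vector of a fixed independent set, and let $1/T<x_v\le2/T$ for all $v\in X$. The output of Algorithm 1 satisfies*
$$\mathbb E|I|\ \ge\ \frac{s|X|}{20}+\langle\mathbb E\gamma,\,x-o\rangle .$$

*Proof.* Let $\nu_i$ be the law of $S_i$. We track the potential
$$\Phi_i(\nu)=\mathrm{Ent}(\nu)+\mathbb E_\nu\ln\pi_{\beta_i}(S),$$
where Ent is Shannon entropy with natural logarithms. Let $\mathcal E_i$ be the value of $\mathcal E$ for $S_{i-1}$ and $\beta_i$.

*Raising $\beta$.* The bounds on $x$ give
$$\frac{\partial}{\partial\beta}\ln\pi_\beta(S)=\frac{3T|S|}{e^\beta-1}-e(S)\ \ge\ \Lambda(x)=\Lambda(o)+\langle\gamma(S,\beta),x-o\rangle .$$
The derivative is nonincreasing in $\beta$. Applying Lemma 1 at $\beta_i$, we obtain
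$$\Phi_i(\nu_{i-1})-\Phi_{i-1}(\nu_{i-1})\ge\eta\Big(\langle\mathbb E\gamma(S_{i-1},\beta_i),x-o\rangle-2d^{12}|X|\mathcal E_i-d^{-2}\Big). \tag{5}$$

*Updating a node.* Up to an additive constant, $-\Phi_i(\nu)$ is the Kullback–Leibler divergence of $\nu$ from the law proportional to $\pi_{\beta_i}$. By the chain rule, updating a fixed node $v$ lowers it by the expected divergence between the two conditional laws of $\sigma_v$ given $S-v$. The conditional means of $\xi_v$ under these laws are $\delta_v$ and $0$. Since $|\xi_v|\le1$, Pinsker's inequality shows that the decrease is at least $\mathbb E\delta_v^2/2$. As $\Phi_i$ is concave and $v$ is uniform,
$$\Phi_i(\nu_i)-\Phi_i(\nu_{i-1})\ge\frac{\mathcal E_i}{2|X|}. \tag{6}$$

Because $8\ell\le d$, we have $2d^{12}|X|\eta\le1/(2|X|)$. Thus (6) pays for the term containing $\mathcal E_i$ in (5). Summing over $i$ gives
$$\Phi_m(\nu_m)\ge\Phi_0(\nu_0)+2\ell\,\langle\mathbb E\gamma,x-o\rangle-2\ell d^{-2}. \tag{7}$$

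*The endpoints.* We have $(1-e^{-\beta_0})^{3T}=e^{-\ell/4}$ and $e(X)\le d|X|$. By (2),
$$\Phi_0(\nu_0)\ge s|X|\Big(\ln\frac1s-\frac\ell4-\beta_0sd\Big)\ge\frac{s|X|\ell}8 .$$
Comparison with the law proportional to $d^{-2|S|}$ shows that every $\nu$ satisfies
$$\mathrm{Ent}(\nu)\le2\ell\,\mathbb E_\nu|S|+|X|\ln(1+d^{-2}).$$
Since $\beta_m\ge2\ell$ and $|I|\ge|S_m|-e(S_m)$, it follows that
$$\Phi_m(\nu_m)\le2\ell\,\mathbb E|I|+|X|d^{-2}.$$
Substituting both endpoint bounds into (7), we get
$$\mathbb E|I|\ge\frac{s|X|}{16}-\frac{2|X|}{d^2}+\langle\mathbb E\gamma,x-o\rangle .$$
The lemma follows because $2/d^2\le s/80$. ∎

### B. The Independent Set Algorithm

We control the inner product in Lemma 2 by online gradient ascent [14]. Put $\kappa=\ell^2/(3840d)$.

**Algorithm 2: Repeated Annealing**

*Input:* a $d$-sparse graph on a node set $W$. *Output:* an independent set.

1. Find an independent set of size at least $|W|/(2d+1)$ by minimum-degree greedy. Set $x=0\in[0,1]^W$.
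2. Repeat $d^{11}$ times:
   - For each scale $T$, let $X_T=\{v:1/T<x_v\le2/T\}$. If $X_T\ne\emptyset$, run Anneal$(X_T,T)$ to get $I_T$ and $\gamma^{(T)}$. Otherwise let $I_T=\emptyset$.
   - Set $w_v=\kappa+\gamma^{(T)}_v/\omega_T$ for $v\in X_T$, and $w_v=\kappa$ for nodes in no $X_T$.
   - Replace each $x_v$ by the point of $[0,1]$ nearest to $x_v+d^{-9}w_v$.
3. Return the largest independent set $I^*$ found.

**Lemma 3.** *Algorithm 2 runs in time $O(d^{26}|W|^2)$, and $\mathbb E|I^*|\ge\kappa|O|/8$ for every independent set $O$.*

*Proof.* Let $o$ be the indicator vector of $O$, and condition on $x$ at the start of a round. At scale $T$ we have $s/(20\omega_T)=2\kappa/T\ge\kappa x_v$ for $v\in X_T$. Nodes in no $X_T$ have $x_v\le\ell^{-2}$. Dividing Lemma 2 by $\omega_T$ and summing over the scales gives
$$\begin{aligned}\sum_T\frac{\mathbb E|I_T|}{\omega_T}&\ge\kappa\sum_vx_v-\frac{\kappa|W|}{\ell^2}+\langle\mathbb Ew-\kappa\mathbf 1,\,x-o\rangle\\&=\kappa|O|-\frac{\kappa|W|}{\ell^2}+\langle\mathbb Ew,\,x-o\rangle .\end{aligned}\tag{8}$$

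Since $|w_v|\le3d^3$, the updated value $x'_v$ satisfies
$$(x'_v-o_v)^2\le(x_v-o_v)^2+2d^{-9}w_v(x_v-o_v)+9d^{-12}.$$
By telescoping, the average of $w_v(x_v-o_v)$ over the rounds is at least
$$-\tfrac12d^{-2}-\tfrac92d^{-3}\ge-\kappa/\ell^2 .$$

The values of $a$ at successive scales differ by a factor of two. Hence $\sum_T1/\omega_T\le2/(1-2^{-1/2})<7$. Taking expectations in (8) and averaging over the rounds, we get
$$7\,\mathbb E|I^*|\ge\kappa|O|-2\kappa|W|/\ell^2 .$$
Step 1 ensures $|I^*|\ge2\kappa|W|/\ell^2$, which proves the guarantee.

Each round makes at most $d^{13}|W|^2$ node updates, and each update costs $O(d^2)$. This gives the running time. ∎

Next we allow node weights.

**Lemma 4.** *Given a graph on $W$ with maximum degree at most $d$ and positive weights $c$, one can find in time $O(d^{28}|W|^2)$ a random independent set $I$ such that*
$$c(I)\ge\frac{c(W)}{d+1}\qquad\text{and}\qquad\mathbb E\,c(I)\ge2^{-18}\,\frac{\ell^2}{d}\,c(O)$$
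*for every independent set $O$.*

*Proof.* Let $b=\lceil\log_2 2d\rceil$. Round each weight down to a power of two, written $2^{j_vb+t_v}$ with $0\le t_v<b$. Nodes with the same $j_v$ form a *window*.

Consider one window, and rescale its weights to $2^{t_v}$. Replace each node $v$ by copies $(v,z)$, one for each binary string $z$ of length $t_v$. Join $(u,z)$ and $(v,z')$ when $uv$ is an edge and one string is a prefix of the other.

Each node has fewer than $2d$ copies, so the new graph has maximum degree at most $2d^2$. Orient every edge towards the shorter string, breaking ties arbitrarily. Each copy then has out-degree at most $d$. Thus the new graph is $d$-sparse.

The copies of the nodes of $O$ in the window form an independent set whose size is their rescaled weight. Conversely, let $I^*$ be an independent set of copies. Draw a uniform binary string of length $b$, and select $v$ if its prefix $z$ of length $t_v$ satisfies $(v,z)\in I^*$. The selected nodes are independent, and their expected rescaled weight is $|I^*|$. So Lemma 3 gives ratio $\kappa/8$ for the rounded weights in each window.

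Choose the even or the odd windows with equal probability, and take the union of their solutions. Delete every node that has a neighbor in this union in a heavier window. A node causes at most $d$ deletions, each of a node lighter by a factor of at least $2d$. Hence at least half of the rounded weight remains.

Rounding, the choice of parity and the deletions each lose a factor of at most two. The resulting ratio is $\kappa/64\ge2^{-18}\ell^2/d$. Return this set or the heaviest class of a greedy $(d+1)$-coloring, whichever is heavier. ∎

### C. The Sampled Greedy Algorithm

We now reduce Problem 1 to a weighted instance with at most $k$ nodes. The reduction combines sampling [3] with decreasing thresholds [15]. It takes a sampling rate $q$ and a family $\mathcal D$ that contains $\emptyset$ and all singletons. We will use $\mathcal D$ to keep the degrees in the pool small.

**Algorithm 3: Sampled Greedy Pool**

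*Input:* $f$, $\mathcal I$, $k$, $\mathcal D$ and $q$. *Output:* a set $B\in\mathcal I\cap\mathcal D$ with positive weights $c$.

1. Put each node in $R$ independently with probability $q$. List $R$ according to a fixed order of $V$, and set $B=\emptyset$.
2. If no $v\in R$ has $f_v(\emptyset)>0$, return $B$. Otherwise let $\tau$ be the largest integer power of two not exceeding $\max_{v\in R}f_v(\emptyset)$.
3. Scan the list. Whenever $f_v(B)\ge\tau$, remove $v$ from the list. If also $B+v\in\mathcal I\cap\mathcal D$, set $c_v=f_v(B)$ and add $v$ to $B$.
4. If $\tau\le c(B)/k$, return $B$. Otherwise halve $\tau$ and go to step 3.

The first scan accepts a node, so there are at most $\lceil\log_2k\rceil+1$ scans. Starting from a larger power of two would give the same output. We have $f(B)=f(\emptyset)+c(B)$, and submodularity gives
$$f(S)\ge f(\emptyset)+c(S)\qquad\text{for all }S\subseteq B. \tag{9}$$

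Call $v\in V$ *crowded* if some $B'\subseteq R-v$ satisfies $B'\in\mathcal D$ and $B'+v\notin\mathcal D$.

**Lemma 5.** *Suppose that $0<q\le1/4$ and that each node is crowded with probability at most $1/4$. Then every $O\in\mathcal I$ satisfies*
$$\tfrac12f(O)\le f(\emptyset)+(2p+2)\,\mathbb E\,c(B)+\tfrac1q\,\mathbb E\,c(O\cap B).$$

*Proof.* Let $O'$ be the set of uncrowded nodes of $O$. A node of $O$ lies in $B\cup O'$ with probability at least $3/4$. Any other node does so with probability at most $1/4$. By (1),
$$\mathbb Ef(B\cup O')\ge\tfrac12f(O). \tag{10}$$

As in [16], [17], we compare the run on $R$ with the run on $R+v$. Let $c^*_v$ be the weight of $v$ in the run on $R+v$, or zero if $v$ is not accepted there. This quantity depends only on $R-v$. Thus
$$\mathbb E\,c(O\cap B)=q\sum_{v\in O}\mathbb E\,c^*_v. \tag{11}$$
Unless and until $v$ is accepted, the two runs accept the same nodes at the same thresholds. For $v\in O'\setminus B$, one of three things happens in the run on $R+v$.

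*Case 1: $v$ is accepted.* The pool just before that moment is a subset of $B$. Hence $f_v(B)\le c^*_v$.

*Case 2: $v$ never reaches the threshold.* The stopping rules give $f_v(B)\le c(B)/k$. These nodes have total gain at most $c(B)$.

*Case 3: $v$ reaches the threshold but is rejected.* Since $v$ is not crowded, the rejection is due to $\mathcal I$. Let $B_i$ consist of the first $i$ accepted nodes, and let $\tau_i$ be the threshold of the $i$-th acceptance. Let $i(v)\ge1$ be the least index with $B_{i(v)}+v\notin\mathcal I$. The node $v$ was still listed at acceptance number $i(v)$, so it had not reached the preceding threshold. Therefore $f_v(B)<2\tau_{i(v)}$.

Let $O_i$ be the set of nodes in Case 3 with $i(v)\le i$. Then $B_i$ is a maximal member of $\mathcal I$ inside $B_i\cup O_i$, and $O_i\in\mathcal I$. Hence $|O_i|\le pi$. With $\tau_{|B|+1}=0$, the total gain in Case 3 is at most
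$$2\sum_i|O_i|(\tau_i-\tau_{i+1})\le2p\sum_i\tau_i\le2p\,c(B).$$

By submodularity, the three cases give
$$f(B\cup O')\le f(\emptyset)+(2p+2)\,c(B)+\sum_{v\in O}c^*_v.$$
Taking expectations and using (10) and (11) proves the lemma. ∎

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For Problem 1 with $p\le\Delta^{1-\varepsilon}$, a randomized algorithm returns a feasible set $S$ with*
$$\mathbb Ef(S)\ge\Omega_\varepsilon\Big(\frac{\log^2\Delta}{\Delta}\Big)\,\mathrm{OPT}.$$
*In the model of Section II-A, its expected running time is*
$$O_\varepsilon\big(n\Delta^{\varepsilon-1}\log 2k+k\Delta+k^2\Delta^\varepsilon\big).$$

*Proof.* Set
$$d=\max\{6400,\lceil\Delta^{\varepsilon/28}\rceil\},\qquad q=\min\Big\{\frac14,\frac d{8\Delta}\Big\}.$$
Let $\mathcal D$ consist of the sets that induce maximum degree at most $d$. Run Algorithm 3, and apply Lemma 4 to $G[B]$ to obtain $S$. This set is independent and is contained in $B\in\mathcal I$, so it is feasible.

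If $v$ is crowded, then either $v$ or one of its neighbors in $R$ has at least $d$ neighbors in $R$. This has probability at most
$$(1+q\Delta)\binom\Delta dq^d\le(1+d/8)(e/8)^d\le d\,2^{-d}\le\tfrac14 .$$
So Lemma 5 applies to an optimal set $O$. Since $O\cap B$ is independent, Lemma 4 and (9) give
$$\tfrac12\mathrm{OPT}\le\Big(1+(2p+2)(d+1)+\frac{2^{18}d}{q\,\ell^2}\Big)\,\mathbb Ef(S).$$
Here $pd=O(\Delta^{1-\varepsilon/2})$, $d/q=O(\Delta)$ and $\ell\ge(\varepsilon/28)\ln\Delta$. The factor in parentheses is therefore $O_\varepsilon(\Delta/\log^2\Delta)$.

It remains to bound the running time. We generate $R$ by geometric skips in expected time $O(1+qn)$. The scans use $O(qn\log2k)$ oracle calls in expectation, and $q=O(\Delta^{\varepsilon-1})$.

We test membership in $\mathcal D$ only after the test for $\mathcal I$ succeeds. If $G[B]$ is maintained, each such test costs $O(\Delta)$. It either accepts one of at most $k$ nodes or permanently discards a crowded node of $R$. The expected cost of these tests is thus
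$$O(k\Delta+qn\Delta\,d\,2^{-d})=O_\varepsilon(k\Delta+qn).$$
Finally, Lemma 4 takes time $O(d^{28}k^2)=O(k^2\Delta^\varepsilon)$. ∎

For example, if $\Delta=\sqrt n$, $k\le n^{1/4}$ and $\varepsilon=1/2$, the expected time is $O(n^{3/4}\log n)$. For the objective of [1], with attribute set $A$ and given relevance scores, a marginal gain costs $O(|A|)$ time. This factor multiplies only the cost of the scans.

### D. Replacing the Degree by the Spectral Radius

A few nodes of high degree can make $\Delta$ much larger than the spectral radius, which is the largest eigenvalue of the adjacency matrix. For such graphs we split the nodes into levels and combine the levels by the local-ratio method, as used in [18], [19].

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Suppose that the spectral radius of $G$ is at most a given $\lambda$ with $3\le\lambda\le n$, and that $p\le\lambda^{1-\varepsilon}$. A randomized polynomial-time algorithm for Problem 1 returns a feasible set $S$ with*
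$$\mathbb Ef(S)\ge\Omega_\varepsilon\Big(\frac{\log^2\lambda}{\lambda\log\log\lambda}\Big)\,\mathrm{OPT}.$$

*Proof.* Let $d=\max\{d_1,\lceil\lambda^{\varepsilon/2}\rceil\}$, where $d_1\ge6400$ is a sufficiently large integer depending on $\varepsilon$. Put
$$J=\lceil2\log_2\ell\rceil,\qquad d'=\lceil d/\ell^2\rceil,\qquad q=\min\Big\{\frac14,\frac d{32\lambda}\Big\}.$$

*Levels.* Let $M$ be the adjacency matrix, and let $\theta=\sum_{t\ge0}(M/2\lambda)^t\mathbf 1$. This vector is found by solving a linear system. It satisfies $\theta\ge\mathbf 1$ and $M\theta\le2\lambda\theta$. Assign $v$ the level $\lfloor\log_2\theta_v\rfloor$. Then $v$ has at most $4\lambda$ neighbors on its own level. It has at most $4\lambda2^{-J}\le4\lambda/\ell^2$ neighbors that are $J$ or more levels higher.

Choose a residue modulo $J$ uniformly, and keep only the set $V'$ of nodes whose levels have this residue. Nonnegative submodular functions are subadditive. Hence an optimal set $O$ satisfies $\mathbb Ef(O\cap V')\ge\mathrm{OPT}/J$.

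*The pool.* Let $\mathcal D$ consist of the sets in which each node has at most $d$ neighbors on its own level and at most $d'$ on higher levels. Run Algorithm 3 on $V'$.

If $v$ is crowded, then $v$ or one of its neighbors has at least $d$ sampled neighbors on its own level, or at least $d'$ on higher levels. Every degree is at most $\lambda^2$, because a star with $t$ leaves has spectral radius $\sqrt t$. The binomial estimate in the proof of Theorem 2 therefore bounds the probability by $2(1+\lambda^2)2^{-d'}$. Since $\lambda\le d^{2/\varepsilon}$, this is at most $1/4$ when $d_1$ is large. So Lemma 5 applies.

*Combining the levels.* Start with $U=\emptyset$, and process the levels of $B$ from lowest to highest. Give each node $v$ of the current level the residual weight
$$c'_v=c_v-c'(N(v)\cap U).$$
Apply Lemma 4 to the nodes of this level with positive residual weight, and add the result to $U$. At the end, scan $U$ from the highest level to the lowest. Put a node in $S$ if none of its neighbors is already in $S$. The set $S$ is feasible.

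Every node of $U\setminus S$ has a neighbor in $S$ on a higher level. By the definition of the residual weights, $c(S)\ge c'(U)$.

Each node of $U$ has at most $d'$ neighbors on higher levels of $B$. Hence every $Z\subseteq B$ satisfies
$$c(Z)\le\sum_{v\in Z}\max\{c'_v,0\}+d'\,c'(U).$$
Take $Z=B$ and $Z=O\cap B$. Applying the two guarantees of Lemma 4 on each level, conditionally on the lower levels, gives
$$c(B)\le(d+1+d')\,c(S),\qquad\mathbb E\,c(O\cap B)\le\Big(\frac{2^{18}d}{\ell^2}+d'\Big)\mathbb E\,c(S).$$
Lemma 5, applied to $O\cap V'$, and (9) now yield
$$\frac{\mathrm{OPT}}{2J}\le O\Big(pd+\frac d{q\,\ell^2}\Big)\,\mathbb Ef(S)=O_\varepsilon\Big(\frac\lambda{\log^2\lambda}\Big)\,\mathbb Ef(S).$$
Since $J=O_\varepsilon(\log\log\lambda)$, the theorem follows. ∎

## IV. Related Work

Meng and Shen [1] introduced the dissimilarity constrained model studied here. For monotone submodular objectives, greedy has ratio $1/(p+1)$ on a $p$-system [2]. Feldman, Harshaw and Karbasi [3] use sampling to treat non-monotone objectives on $p$-extendible systems. Chekuri and Quanrud [4] obtain $\Omega(1/t)$ on inductively $t$-independent graphs. On general graphs of maximum degree $\Delta$, these results give order $1/\Delta$.

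For linear objectives, Halperin [5] and Halldórsson [6] round semidefinite programs. The bound in [6] also holds with the degeneracy in place of $\Delta$, and hence with $\lambda$. Theorem 3 improves the resulting bound in $\lambda$ by a factor of order $\log\lambda$. Bansal [7] and Bansal, Gupta and Guruganesh [8] use hierarchies of relaxations for unit weights, and [8] is the closest earlier result in approximation ratio. Theorem 1 was first proved under the Unique Games Conjecture by Austrin, Khot and Safra [9].

Liu, Mohanty, Raghavendra, Rajaraman and Wu [12] analyze slowly mixing chains through their decrease in divergence, and find large independent sets in triangle-free graphs in this way. Inequality (6) is an instance of their principle. Davies and Tan [20] give related dynamics based on local occupancy. At equilibrium, the identity behind Lemma 1 is of the Bochner type studied by Boudou, Caputo, Dai Pra and Posta [13]. The test vector $To-\mathbf 1$ is the one familiar from Hoffman's ratio bound. Here these tools bound the cost of cooling by a linear function of the unknown optimum, which is what lets gradient ascent replace a semidefinite program.

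## V. Conclusion

We gave a randomized $\Omega(\log^2\Delta/\Delta)$-approximation for choosing at most $k$ pairwise dissimilar nodes under a nonnegative submodular score. Together with Theorem 1, this determines the best polynomial-time ratio up to a constant factor for large constant $\Delta$, unless NP ⊆ BPP. The algorithm evaluates the score only on a random sample, and it anneals a pool of at most $k$ nodes. We leave open whether the factor $\log\log\lambda$ in Theorem 3 can be removed, and whether the quadratic dependence on $k$ can be made nearly linear.
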